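# Monotone Submodular Maximization over ZDDs: Beyond 1−c with Near-Linear Dependence on the Diagram Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero-suppressed binary decision diagram (ZDD) can store the feasible solutions of a complicated graph problem. Sakaue, Nishino, and Yasuda showed that a monotone submodular function of curvature $c$ can be maximized over a ZDD with $|N|$ nodes within a factor $1-c$, using $O(|N|)$ function evaluations. We improve this ratio while almost preserving the dependence on $|N|$, which can be exponential in the size of the graph. Let $k$ be the largest number of vertices in a feasible solution. For every fixed $\varepsilon>0$, our deterministic algorithm achieves $1-c+\Omega(c/\log 2k)$ with $O(|N|^{1+\varepsilon}k)$ evaluations, besides those needed to compute $c$. Another choice of parameters achieves $1-c+\Omega(c/\log|N|)$ with $O(|N|k^{1+\varepsilon}\log|N|)$ evaluations. The running times are larger by a factor $O(k\log^2|N|)$. Earlier algorithms with a logarithmic ratio take time polynomial in $|N|$ with a large exponent. We also prove two lower bounds in the value oracle model. The exponent of $|N|$ cannot be reduced below one, and polynomially many evaluations cannot guarantee more than $1-c+O(c\log\log k/\log k)$.

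## 1 Introduction

Submodular function maximization (SFM) describes selection problems with diminishing returns, such as choosing locations to observe. For $f:2^V\to\mathbb R_+$, write $f(S\mid S')=f(S\cup S')-f(S')$. The function is *monotone* if these marginal values are nonnegative, and *submodular* if $f(v\mid S)\ge f(v\mid S')$ whenever $S\subseteq S'$ and $v\notin S'$. In path planning and network design, the chosen locations must form a path, a Steiner tree, or a robust network within a budget. Even testing feasibility can then be NP-hard.

Sakaue, Nishino, and Yasuda (2018) handle such constraints by compiling the feasible solutions into a ZDD (Minato 1993). Their algorithm, GreedyDP, keeps one partial solution per node and achieves a $(1-c)$-approximation. They suggested that this guarantee might be improvable. It gives nothing at $c=1$, a value that coverage functions often have.

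An improvement should also respect the size of the diagram. In one of their experiments, a graph with 91 vertices yields a ZDD with about $3\times10^7$ nodes. A factor polynomial in the graph is therefore a much smaller concern than a higher power of the diagram size.

### 1.1 Our Contribution

Let $G=(V,E)$ be a graph and let $f$ be monotone and submodular, with $f(\emptyset)=0$. We access $f$ through a value oracle and consider

$$\text{maximize } f(V(X))\quad\text{subject to } X\in\mathcal F. \tag{1}$$

Here $V(X)$ is the set of ends of the edges in $X$. The nonempty family $\mathcal F\subseteq2^E$ is given by a ZDD with node set $N$. Put

$$k=\max_{X\in\mathcal F}|V(X)|,\qquad c=1-\min_{v:f(v)>0}\frac{f(v\mid V\setminus\{v\})}{f(v)}.$$

Logarithms are binary. Our results are as follows, for fixed $\varepsilon>0$. Theorem 1 uses $O(|V|)$ further evaluations for preprocessing.

| | Evaluations | Ratio |
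|---|---|---|
| GreedyDP | $O(\lvert N\rvert)$ | $1-c$ |
| Theorem 1(a) | $O(\lvert N\rvert k^{1+\varepsilon}\log\lvert N\rvert)$ | $1-c+\Omega(c/\log\lvert N\rvert)$ |
| Theorem 1(b) | $O(\lvert N\rvert^{1+\varepsilon}k)$ | $1-c+\Omega(c/\log 2k)$ |
| Theorem 2 | $o(\lvert N\rvert/\lvert V\rvert)$ | at most $1-c+O(c/k^{1/4})$ |
| Theorem 3 | $\lvert N\rvert^{O(1)}$ | at most $1-c+O(c\log\log k/\log k)$ |

Both guarantees strictly exceed $1-c$ for every $c>0$, and both remain logarithmic at $c=1$. Since $\log|N|=O(|V|+|E|)$, the time in Theorem 1(a) is $|N|$ times a polynomial in the size of $G$.

The last two rows are worst-case bounds that also apply to randomized algorithms. They show that Theorem 1(b) has the best exponent of $|N|$ up to $\varepsilon$, and the best gain over $1-c$ up to a factor $O(\log\log k)$.

### 1.2 Related Work

Curvature was introduced by Conforti and Cornuéjols (1984). Sviridenko, Vondrák, and Ward (2017) obtained the optimal curvature bound for matroids by separating a modular part of the objective. We use their decomposition.

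Problem (1) is closely related to submodular orienteering. The recursive greedy algorithm of Chekuri and Pál (2005) gives a logarithmic ratio in quasi-polynomial time. Ishihata, Maehara, and Rigaux (2018) adapted it to circuits of bounded width. In polynomial time on $m$-vertex digraphs, Rohwedder and Zenklusen (2026) obtained the factor $O(m^\varepsilon)$, and Rohwedder (2026) obtained $2^{O(\sqrt{\log m\log\log m})}$.

The closest result is due to Belgi and Nutov (2026). Building on Hajiaghayi and Yun (2026), they give a deterministic $O(\log k)$-approximation for directed submodular orienteering. Its running time is polynomial, with an exponent that they describe as large. Their theorem does not involve curvature. However, applying it with the slacks of Section 2.1 as lengths gives a gain of order $c/\log 2k$ in time $|N|^{O(1)}$. The advance of Theorem 1(b) over this consequence is the reduction of the exponent to $1+\varepsilon$.

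We take two ideas from the latter two papers. One is to record gains as a word of unit credits. The other is to charge a replacement for the suffix that it changes. Our contribution is the rule that selects which words survive. Its intuition resembles the random priorities used in graph decomposition (Linial and Saks 1993; Miller, Peng, and Xu 2013), and its deterministic form follows the idea of pessimistic estimators (Raghavan 1988).

Theorem 2 adapts the matroids of Balcan and Harvey (2011). Theorem 3 combines the hiding technique of Mirrokni, Schapira, and Vondrák (2008) with a recursion of the kind used for group Steiner trees by Halperin and Krauthgamer (2003).

## 2 ZDD-based Algorithm

We first fix notation and separate the modular part of $f$. We then describe the search.

### 2.1 Zero-suppressed Binary Decision Diagrams

We use the ZDDs of Sakaue, Nishino, and Yasuda (2018), whose labels include both edges and vertices of $G$. Directed paths in the diagram are called *routes*. We need only the following properties.

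- The diagram is acyclic, has a root $r$ and a true node $\mathbf 1$, and has out-degree at most two.
- Each arc selects at most one vertex of $G$, and no route selects a vertex twice.
- The sets $V_R$ selected by the routes $R$ from $r$ to $\mathbf 1$ are exactly the sets $V(X)$ with $X\in\mathcal F$. The route determines $X$.

Delete all nodes and arcs that lie on no route from $r$ to $\mathbf 1$. We evaluate a set function on a route by evaluating it on $V_R$. Let OPT be the optimal value of (1), and define

$$\ell(S)=\sum_{v\in S}f(v\mid V\setminus\{v\}),\qquad g=f-\ell .$$

The function $g$ is monotone and submodular. Since $\ell(S)\ge(1-c)\sum_{v\in S}f(v)\ge(1-c)f(S)$, we have

$$0\le g(S)\le c\,f(S). \tag{2}$$

Let $D(n)$ be the largest $\ell$-value of a route from $r$ to node $n$. One pass over the diagram computes these values. The *slack* of a route $R$ from $r$ to $n$ is

$$\mathrm{sl}(R)=D(n)-\ell(R).$$

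Slack is nonnegative and never decreases when a route is extended.

Let $f_{\max}$ be the largest value $f(v)$ of a vertex selected by some arc. If $f_{\max}=0$ or $c=0$, a route maximizing $\ell$ is optimal, so we exclude these cases. We have $f_{\max}\le\mathrm{OPT}\le kf_{\max}$. Hence one of the guesses $F=2^if_{\max}$, $0\le i\le\lfloor\log k\rfloor$, satisfies

$$F\le \mathrm{OPT}<2F. \tag{3}$$

### 2.2 BonusDP

Put $T=4k$. The algorithm has two parameters: an integer $b$ with $2\le b\le T+1$, and a power of two $K\ge256$. For a guess $F$, set

$$u=\frac{cF}{2k},\qquad L=\lfloor\log_bT\rfloor+1,\qquad H=L+\Big\lceil\frac{\log|N|}{\log K}\Big\rceil,\qquad \alpha=128\,bH .$$

**States.** A *state* $x$ consists of a route $R_x$ from $r$, a word $w_x$ over $V$, and a *bonus* $B_x\ge0$. It is located at the last node of $R_x$. Its *score* is

$$\sigma(x)=B_x-\alpha\,\mathrm{sl}(R_x)/u .$$

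The initial state has the empty route, the empty word, and bonus zero. Write $V(w)$ for the set of letters of $w$. Further states are generated in two ways.

- A *child* of $x$ extends $R_x$ by one arc and keeps the bonus. If the arc selects $v$, we append $\lfloor g(v\mid V(w_x))/u\rfloor$ letters $v$ to the word. We do not generate a child whose word is longer than $T$ or whose score is below $-\alpha T$.
- A *copy* of $x$ has the same route and word and a larger bonus.

A generated state is *pending* until the search removes it.

Let $\delta(w,w')$ be $|w|$ minus the length of the longest common prefix of $w$ and $w'$. A state $y$ *dominates* a state $x$ at the same node if

$$\sigma(y)\ge\sigma(x)+\delta(w_x,w_y).$$

It does so *strictly* if the inequality is strict. The number $\delta(w,w')$ counts the prefixes of $w$ that are not prefixes of $w'$. Thus $\delta$ obeys the triangle inequality, and domination is transitive.

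**Keys.** For $0\le j\le L$, the level-$j$ *key* of a word $w$ is $\kappa_j(w)=(j,i,q)$. Its *index* is $i=\lfloor|w|/b^j\rfloor$. Its *stem* $q$ is the prefix of $w$ of length $\max\{0,(i-1)b^j+1\}$. A state has the keys of its word.

A level-0 key specifies the whole word, while all states share one level-$L$ key. The following facts are immediate from the definition.

- **(K1)** $\kappa_j(w)$ determines $\kappa_{j+1}(w)$, whose stem is a prefix of the stem of $\kappa_j(w)$.
- **(K2)** $|w|-|q|\le2b^j-2$. If $i\ge1$, then also $|q|\ge1$ and $|w|-|q|\ge b^j-1$.
- **(K3)** If $w$ is a prefix of $w'$ and their level-$j$ indices agree, then $\kappa_j(w)=\kappa_j(w')$.

A key $(j,i,q)$ with $j<L$ and $i\ge1$ *covers* a word $p$ if $q$ is a prefix of $p$ and $|p|<(i+1)b^j$. At most two keys of each level cover a given word.

**Search.** We process all pending states of a key and only then decide whether to *promote* the accepted ones. Promotion creates copies with a larger bonus. These copies block later competitors of similar score, but the extra bonus weakens the approximation guarantee.

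Intuitively, we would like to promote with probability $1/K$. To decide deterministically, we maintain a *weight* $\mu(x)$ for each accepted state. We also maintain a *price* $z(p,\kappa)$ for each word $p$ and each key $\kappa$ covering it. Prices are initially zero, and only nonzero prices are stored.

**Algorithm 1** Search$(\kappa)$, where $\kappa=(j,i,q)$

1. While some pending state has key $\kappa$, do the following.
   - If $j\ge1$, take such a state $x$ with a shortest word and call Search$(\kappa_{j-1}(w_x))$.
   - If $j=0$, take the topologically first node holding such a state. Remove all pending states of key $\kappa$ at that node, and let $x$ be one with the highest score. If no state generated so far strictly dominates $x$, call Accept$(x)$.
2. If $i\ge1$, call Close$(\kappa,Y)$, where $Y$ is the set of states accepted since this call began.

**Accept**$(x)$

1. Set $\mu(x)=1$ and generate the children of $x$.
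2. For each $j$ with $b^j\le|w_x|$ and each prefix $p$ of $w_x$ covered by $\kappa_j(w_x)$, raise $z(p,\kappa_j(w_x))$ to 1 if it is zero.

**Close**$(\kappa,Y)$, where $\kappa$ has level $j$

1. Save $\bar z(p)=z(p,\kappa)$ for all $p$, and reset these prices to zero.
2. If $\sum_p\bar z(p)>8T\sum_{x\in Y}\mu(x)$, set $\mu(x)=0$ for all $x\in Y$ and return.
3. Otherwise promote. For each $x\in Y$, multiply $\mu(x)$ by $K$ and generate a copy with bonus $B_x+2b^{j+1}$.
4. Consider each $p$ that is covered by $\kappa$ and is a prefix of $w_x$ for some $x\in Y$. For each key $\kappa'$ covering $p$, with level $j'$, set
$$z(p,\kappa')\leftarrow\max\big\{z(p,\kappa'),\ \lfloor K2^{-3-|j-j'|}\bar z(p)\rfloor\big\}.$$

For each guess $F$, BonusDP starts afresh from the initial state and calls Search on the level-$L$ key. It returns the best route among all states accepted at $\mathbf 1$. The proof of the following theorem is in the appendix.

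**Theorem 1.** *BonusDP finds a route $R$ from $r$ to $\mathbf 1$ with*

$$f(R)\ge\Big(1-c+\frac{c}{4\alpha}\Big)\mathrm{OPT}.$$

*For every fixed $\varepsilon\in(0,1]$, its parameters can be chosen to give either of the following.*

*(a) $\alpha=O(\log|N|)$, with $O(|V|+|N|k^{1+\varepsilon}\log|N|)$ evaluations.*

*(b) $\alpha=O(\log 2k)$, with $O(|V|+|N|^{1+\varepsilon}k)$ evaluations.*

*With unit-cost arithmetic, the running time is $O(k\log^2|N|)$ times the stated evaluation bound. The hidden constants depend only on $\varepsilon$.*

## 3 Lower Bounds

The next two theorems concern problem (1) with a general family $\mathcal F$. They hold for randomized algorithms with unlimited computation and full knowledge of the diagram. Their proofs are also in the appendix.

Maximizing $\ell$ alone achieves $1-c$ with $O(|V|)$ evaluations. The first theorem shows that a logarithmic gain over this ratio can require almost as many evaluations as there are nodes.

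**Theorem 2.** *Let $c\in(0,1]$, let $p$ be a sufficiently large prime, and let $M$ be an integer with $p\le M\le2^{\sqrt p}$. There is a ZDD with $|V|=p^2+1$, $k=p+1$, and $|N|=O(Mp)$ that has the following property. Every algorithm making at most $M/p$ evaluations has expected ratio at most $1-c+O(c/k^{1/4})$ on some monotone submodular function of curvature $c$.*

The second theorem limits what further evaluations can achieve. In particular, no polynomial-time algorithm has a guarantee better than $1-c$ that depends on $c$ alone.

**Theorem 3.** *Let $c\in(0,1]$. For infinitely many $k$, there is a ZDD with $|N|=O(|V|^2)$ that has the following property. Every algorithm making at most $|V|^{\log|V|}$ evaluations has expected ratio at most $1-c+O(c\log\log k/\log k)$ on some monotone submodular function of curvature $c$.*

## 4 Conclusions and Discussions

We improved the $1-c$ guarantee for monotone SFM over ZDDs by an additive term $\Omega(c/\log 2k)$, in time $|N|^{1+\varepsilon}$ times a polynomial in the size of the graph. Both the gain and the exponent are close to the limits of the value oracle model.

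A factor $\log\log k$ separates Theorems 1(b) and 3. We also do not know whether the ratio of Theorem 1(b) is attainable in the time of Theorem 1(a). Our results are theoretical. The constants are large, BonusDP uses more evaluations than GreedyDP, and we have not tested it experimentally.

## Appendix

### Proof for Theorem 1

Fix a guess $F$. Only Lemma 5 requires it to satisfy (3). By a *call* we mean a call to Search. By (K1), every state accepted during a call has the key of that call. We will use the following invariant.

**(I)** While a call with key $(j,i,q)$, $j<L$, is open, every pending state with the key of its parent call has level-$j$ index at least $i$.

This holds when the call starts, because the parent chose a shortest word. It persists because children and copies never have shorter words than the states they come from.

We will prove that every accepted state satisfies

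$$B_x\le(\alpha-1)|w_x|. \tag{4}$$

We first bound the work under this assumption. Put $P=|N|(L+1)(\alpha T+1)$.

**Lemma 1.** *As long as all accepted states satisfy (4), at most $P$ of them have positive weight.*

*Proof.* Define the *height* of $x$ as $|\{j\ge0:b^j\le|w_x|\}|$. It lies in $\{0,\dots,L\}$. Let $x$ and $y$ be accepted at the same node, with the same height and with $x$ first. Suppose that $\mu(x)>0$. We show that $\sigma(y)\ge\sigma(x)+2$.

A level-0 call proceeds in topological order and accepts at most one state per node. Hence, for some $j$, the states $x$ and $y$ were accepted in different level-$j$ calls with the same parent.

The call containing $x$ has positive index. Otherwise both calls would have index zero, since the heights agree. This is impossible: there is only one level-$j$ key of index zero, its call ends without making copies, and the remaining calls of the parent generate only longer words.

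The call containing $x$ therefore executed Close. Since $\mu(x)>0$, it promoted. A copy of $x$ with score $\sigma(x)+2b^{j+1}$ thus existed before $y$ was accepted, and it did not strictly dominate $y$. The two words share their level-$(j+1)$ stem, so (K2) gives

$$\sigma(x)+2b^{j+1}\le\sigma(y)+\delta(w_y,w_x)\le\sigma(y)+2b^{j+1}-2 .$$

By (4), all accepted scores lie in $[-\alpha T,\alpha T]$. Each pair of a node and a height therefore has at most $\alpha T+1$ states of positive weight. ∎

**Lemma 2.** *As long as all accepted states satisfy (4), their number is at most $2K^LP$. Moreover, the prices sum to at most $8TK^LP$ after every Accept and Close.*

*Proof.* Consider the potential

$$\Psi=8T\sum_x\mu(x)-\sum_{p,\kappa}z(p,\kappa),$$

which is initially zero. By (K2), Accept adds at most $\sum_{j:b^j\le T}2b^j\le4T$ to the prices. It therefore increases $\Psi$ by at least $4T$.

For an execution of Close, let $Z=\sum_p\bar z(p)$, and let $W$ be the total weight of $Y$ beforehand. Without promotion, $\Psi$ changes by $Z-8TW>0$. With promotion, Step 4 adds at most

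$$2\cdot\frac K8\,Z\sum_{d\in\mathbb Z}2^{-|d|}\le KZ$$

to the prices. Then $\Psi$ changes by at least $(K-1)(8TW-Z)\ge0$.

An accepted state takes part in at most $L$ executions of Close, so its weight is at most $K^L$. Lemma 1 gives $\sum_x\mu(x)\le K^LP$. If $a$ states have been accepted, we obtain

$$4Ta+\sum_{p,\kappa}z(p,\kappa)\le8TK^LP,$$

which proves both claims. ∎

The *ancestry* of $x$ is the sequence of states leading from the initial state to $x$, each a child or a copy of its predecessor. All its members before $x$ are accepted states. Suppose a copy step is made by a call with stem $q$, on a word of length $t$. We say that the step *spans* the positions $d$ with $|q|\le d\le t$.

**Lemma 3.** *Fix an ancestry and a position $d$. Among the copy steps spanning $d$, take two consecutive ones, made by calls $C$ and $C'$. No call with the key of $C'$ executes Close after $C$ does and before $C'$ does.*

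*Proof.* Suppose that a call $C''$ does, and consider the moment when it leaves its while loop. Let $j'$ be its level. Calls of the same level do not overlap, so $C'$ has not yet started.

Let $x'$ be the member of the ancestry that $C'$ will copy. It has not yet been accepted. The open calls are $C''$ and its ancestors, and their keys are $\kappa_j(w_{x'})$ for $j\ge j'$.

Let $y$ be the last member of the ancestry generated so far. It lies between the copy made by $C$ and $x'$, inclusive. Thus $|w_y|\ge d$, and $w_y$ is a prefix of $w_{x'}$. The state $y$ is either accepted or pending.

Suppose $y$ is accepted. Then $y\ne x'$. Its children already exist, so its successor in the ancestry will be a copy made by an open call. By (K1), the stem of that call is no longer than the stem of $C'$. This copy step spans $d$ and lies strictly between the two given steps, a contradiction.

Suppose $y$ is pending. Let $j\ge j'$ be the least level with $\kappa_j(w_y)=\kappa_j(w_{x'})$. We have $j>j'$, because $C''$ has left its loop. By (K3), the level-$(j-1)$ index of $w_y$ is smaller than that of $w_{x'}$. This contradicts (I) for the open call of level $j-1$. ∎

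**Lemma 4.** *Every accepted state satisfies (4).*

*Proof.* We use induction on the order of acceptance. Let $x$ be about to be accepted, so that Lemma 2 applies to all earlier moments. Put

$$\Lambda=L+\log(8TK^LP).$$

Fix $d\in\{1,\dots,|w_x|\}$, and let $p$ be the prefix of $w_x$ of length $d$. List, in order, the copy steps in the ancestry of $x$ that span $d$. Let their keys be $\kappa^1,\dots,\kappa^m$, their levels $j_1,\dots,j_m$, and their word lengths $t_1\le\dots\le t_m$. Each of these keys covers $p$, and $p$ is a prefix of each copied word.

Let $z_h$ be the value of $z(p,\kappa^h)$ just before the Close that makes step $h$. The copied state was accepted during the same call, so $z_h\ge1$. Step 4 of Close and Lemma 3 give

$$z_{h+1}\ge (K/8)\,2^{-|j_{h+1}-j_h|}z_h .$$

The floor may be omitted here. All nonzero prices are powers of two, so the right side is either an integer or less than one.

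The last step leaves $z(p,\kappa^m)\ge Kz_m/8$. Lemma 2 now yields

$$m(\log K-3)-\sum_{h<m}|j_{h+1}-j_h|\le\Lambda-L. \tag{5}$$

For a copy step of level $j$ and word length $t$ that spans $d$, define

$$e(d)=\big|\{i:0\le i<j,\ t-d<2b^i\}\big|.$$

Write $e_h(d)$ for this quantity at step $h$. By (K2), $t_h-d\le t_{h+1}-d<2b^{j_{h+1}}$. Hence $j_h-j_{h+1}\le e_h(d)$.

The total variation of a sequence is its net increase plus twice the sum of its decreases. The sum in (5) is therefore at most $L+2\sum_he_h(d)$, and so

$$\sum_{h=1}^m\big(\log K-3-2e_h(d)\big)\le\Lambda. \tag{6}$$

This inequality also holds when $m=0$.

Now sum (6) over $d$. By (K2), a copy step of level $j$ spans at least $b^j$ positions, all in $\{1,\dots,|w_x|\}$. Over those positions,

$$\sum_de(d)\le\sum_{i<j}2b^i\le2b^j .$$

The step thus contributes at least $(\log K-7)b^j\ge b^j(\log K)/8$ to the sum. It contributes $2b^{j+1}$ to the bonus. Therefore

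$$B_x\le16b\,\frac{\Lambda}{\log K}\,|w_x|. \tag{7}$$

It remains to check the constants. From $T\le4|N|$ and $L+1\le2^L$ we get

$$\Lambda\le L\log K+2L+8+3\log|N|+\log\alpha .$$

Since $b\le5|N|$, we also have $\log\alpha\le10+\log|N|+H$. Using $\log K\ge8$ and $L\ge1$, we obtain

$$\frac{\Lambda}{\log K}\le\frac72L+\frac{4\log|N|}{\log K}+\frac H8\le5H .$$

Then (7) gives $B_x\le80bH|w_x|\le(\alpha-1)|w_x|$. ∎

By Lemmas 2 and 4, at most $2K^LP$ states are accepted. Each generates at most two children and $L$ copies, and every call removes a pending state. Hence the search terminates with no pending states.

**Lemma 5.** *Suppose that $F$ satisfies (3), and let $O$ be an optimal route. Some state $x$ accepted at $\mathbf 1$ satisfies*

$$f(R_x)\ge\ell(O)+\frac{g(O)-ku}{2\alpha}.$$

*Proof.* We begin with three observations.

First, every generated state $y$ is dominated by an accepted state. Among the generated states dominating $y$, including $y$ itself, take one of highest score. When it was removed, the search tested a state with the same node and word and with at least the same score. This tested state also dominates $y$. By transitivity and maximality, no generated state strictly dominates it. Thus it was accepted.

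Second, for any states $x$ and $y$,

$$u|w_x|\le g(V(w_x))\le g(R_x),\qquad g\big(V(w_x)\mid V(w_y)\big)\le2u\,\delta(w_x,w_y). \tag{8}$$

The first two inequalities follow from the construction of words. For the third, consider a letter of $w_x$ that is absent from $w_y$. All its $a\ge1$ occurrences lie after the common prefix. Its marginal value, given the earlier letters of $w_x$, is less than $(a+1)u\le2au$. Summing over these letters and using submodularity proves the inequality.

Third, (2) and (3) give $g(R)<Tu$ for every route $R$. By (8), no child is suppressed because of its length. Also, $\ell(O)+g(O)=\mathrm{OPT}\ge D(\mathbf 1)$, so $\mathrm{sl}(O)\le g(O)<Tu$.

Let $O_i$ consist of the first $i$ arcs of $O$. We claim that some state $x$ accepted at the end of $O_i$ satisfies

$$\Phi_i(x):=\sigma(x)+\frac{\alpha\,\mathrm{sl}(O_i)}u\ge0,\qquad g\big(V_{O_i}\mid V(w_x)\big)\le u|V_{O_i}|+2u\,\Phi_i(x). \tag{9}$$

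Property (9) passes from a state to any state dominating it. This follows from (8) and the inequality $g(S\mid S'')\le g(S\mid S')+g(S'\mid S'')$, which holds for monotone submodular $g$. By the first observation, it suffices to find a generated state satisfying (9).

For $i=0$, take the initial state. Given an accepted state $x$ for $i$, consider its child along the next arc of $O$. The value of $\Phi$ is unchanged. Hence the child has score at least $-\alpha\,\mathrm{sl}(O)/u\ge-\alpha T$, and it is generated. If the arc selects a vertex, that vertex either enters the word or has marginal value below $u$. In all cases (9) holds for $i+1$, which proves the claim.

At node $\mathbf 1$, we have $u\Phi_i(x)=uB_x+\alpha(\ell(R_x)-\ell(O))$. Combining (9), (8), and (4) gives

$$\begin{aligned}g(O)&\le g(R_x)+ku+2uB_x+2\alpha\big(\ell(R_x)-\ell(O)\big)\\&\le ku+2\alpha\big(g(R_x)+\ell(R_x)-\ell(O)\big).\end{aligned}$$

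Rearranging proves the lemma. ∎

**The ratio.** For the guess in (3), $ku\le c\,\mathrm{OPT}/2$. Lemma 5 and (2) give

$$f(R_x)\ge\mathrm{OPT}-\Big(1-\frac1{2\alpha}\Big)g(O)-\frac{c\,\mathrm{OPT}}{4\alpha}\ge\Big(1-c+\frac c{4\alpha}\Big)\mathrm{OPT}.$$

**The number of evaluations.** Computing $\ell$ and $c$ takes $O(|V|)$ evaluations, and each accepted state needs $O(1)$ more. The total over all guesses is

$$O\big(|V|+|N|K^LL\alpha k\log 2k\big).$$

Choose $b=\min\{\lceil2^{16/\varepsilon}\rceil,T+1\}$. Then $L=O(\log2k)$ and $256^L=O(k^{\varepsilon/2})$. Taking $K=256$ proves the bounds in (a).

For (b), let $K$ be the largest power of two not exceeding $\max\{256,|N|^{\varepsilon/(2L)}\}$. Since $k\le|N|$, we have $K^L=O(|N|^{\varepsilon/2})$. We also have $\log|N|/\log K\le4L/\varepsilon$. These estimates give the bounds in (b).

**The running time.** Store routes by parent pointers and words in a trie. Keep the pending states in priority queues, one for each key in use.

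For each node $n$ and word $p$, record the highest score of a generated state at $n$ whose word begins with $p$. A state $x$ at $n$ is strictly dominated exactly when this record exceeds $\sigma(x)+|w_x|-|p|$ for some prefix $p$ of $w_x$. Generating and testing a state therefore takes $O(T)$ dictionary and queue operations.

An accepted state is responsible for $O(L)$ generated states and, by (K2), for $O(TL)$ price updates. Reading and resetting a nonzero price is charged to the update that created it. With either choice of parameters, each operation takes $O(\log|N|)$ time. The work per accepted state is thus $O(k\log^2|N|)$. This completes the proof of Theorem 1. ∎

### Proof for Theorem 2

Notation in the two remaining proofs is local. Each constructs a family of nonempty subsets of a ground set $U$. To obtain an instance of (1), take a star with leaf set $U$, identify each leaf with its edge, and let $f$ ignore the center.

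Let $U=\mathbb F_p^2$, and put

$$d=\lceil\sqrt p\rceil,\qquad \tau=\lceil p^{1/4}\rceil,\qquad \gamma=d\tau .$$

The feasible sets $A_1,\dots,A_M$ are the graphs of $M$ distinct polynomials of degree at most $d$. Listing them gives a ZDD with $O(Mp)$ nodes. Each set has $p$ elements, and any two share at most $d$. Writing $A_J=\bigcup_{i\in J}A_i$, we have

$$|A_J|\ge p|J|-d\binom{|J|}2\ge(p-\gamma)|J|\qquad\text{for }|J|\le2\tau+1. \tag{10}$$

For $I\subseteq[M]=\{1,\dots,M\}$, define

$$\rho(S,J)=|S\cup A_J|-(p-2\gamma)|J|,\qquad g_I(S)=\min\Big\{p,\ \min_{J\subseteq I,\ |J|\le2\tau}\rho(S,J)\Big\}.$$

By (10), $\rho(S,J)\ge\gamma|J|$. Thus $g_I$ vanishes on $\emptyset$ and equals 1 on singletons. It is clearly monotone. Since $\gamma\tau\ge p$, a minimizing $J$ has fewer than $\tau$ elements whenever $g_I(S)<p$.

We next check that $g_I(S)+g_I(S')\ge g_I(S\cup S')+g_I(S\cap S')$. If either term on the left equals $p$, this follows from monotonicity. Otherwise take minimizers $J$ and $J'$. Then $|J\cup J'|\le2\tau$, and

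$$\rho(S,J)+\rho(S',J')\ge\rho(S\cup S',J\cup J')+\rho(S\cap S',J\cap J').$$

Hence $g_I$ is submodular.

For large $p$, we have $g_I(U\setminus\{v\})=p$ for every $v$. Therefore

$$f_I(S)=(1-c)|S|+c\,g_I(S)$$

has curvature exactly $c$.

If $i\in I$, taking $J=\{i\}$ shows that $g_I(A_i)\le2\gamma$. If $i\notin I$, then (10) gives $\rho(A_i,J)\ge p+\gamma(|J|-1)\ge p$ for every admissible nonempty $J$. In that case $g_I(A_i)=p$.

Fix the random bits of an algorithm and run it on $f_{[M]}$. For each query $S$ with $g_{[M]}(S)<p$, mark the indices in one minimizing $J$. Also mark the index of the output. At most $\tau M/p+1$ indices are marked.

If $i$ is unmarked, the algorithm behaves identically on $f_{[M]\setminus\{i\}}$. It then obtains at most $(1-c)p+2c\gamma$, whereas the optimum is $p$. For uniformly random $i$, its expected ratio is therefore at most

$$1-c+c\,\frac{2\gamma+\tau+1}p=1-c+O(c/p^{1/4}).$$

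Averaging over the random bits and fixing a worst $i$ proves the theorem. ∎

### Proof for Theorem 3

Let $h$ be large, and put $\eta=1/h$, $m=h^5$, and $q=2h^2$. Take a rooted tree of height $h$ in which each internal vertex has $m$ groups of $q$ children. Let $U$ be its set of leaves.

A selection contains the root and exactly one child from each group of every selected internal vertex. The feasible sets are the sets of selected leaves. They have size $m^h$, so $h=\Theta(\log k/\log\log k)$. Also, $\log|V|=O(h\log h)$.

Order the leaves from left to right. The completions of an extendable partial choice depend only on the current position and the last selected leaf. Thus the family has a ZDD with $O(|V|^2)$ nodes.

**The functions.** For $t,y\ge0$ and $x\in[0,1]$, define

$$\psi(t)=\begin{cases}t,&t\le\eta,\\1-(1-\eta)e^{-(t-\eta)/(1-\eta)},&t\ge\eta,\end{cases}\qquad\varphi(x,y)=\begin{cases}\psi(x+y),&x\le\eta,\\1-(1-x)e^{-y/(1-\eta)},&x\ge\eta.\end{cases}$$

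The values and first derivatives agree on the boundaries between the cases. Both partial derivatives of $\varphi$ are nonnegative and nonincreasing in each argument. Moreover, $\varphi(x,0)=x$.

Choose a *hidden* child in every group, uniformly and independently. Given $S\subseteq U$, assign value 1 to the leaves in $S$ and value 0 to the other leaves. At an internal vertex, let $mx$ be the total value of its hidden children, and let $my$ be the total value of its other children. Assign it the value

$$\min\{1-\eta,\varphi(x,y)\}.$$

Let $g(S)$ be the value at the root. Define $g_0$ in the same way, with $\psi(x+y)$ in place of $\varphi(x,y)$. The function $g_0$ does not depend on the hidden choices.

Both functions are monotone and submodular, by induction on the height. Indeed, enlarging $S$ can only increase $(x,y)$ and decrease the increment caused by a new element. By the derivative properties, neither change increases the resulting increment of $\varphi$ or $\psi$. Truncation preserves monotonicity and submodularity.

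If $x+y>h$, then $y\ge h-1$. In this case $\varphi(x,y)$ and $\psi(x+y)$ are both at least

$$\psi(y)\ge1-e^{-y}\ge1-\eta. \tag{11}$$

Applying this from the leaves upward gives $g(U\setminus\{v\})=g(U)=1-\eta$. Since $1/m\le\eta$, every singleton has $g$-value $m^{-h}$. Hence

$$f(S)=(1-c)|S|/m^h+c\,g(S)$$

has curvature exactly $c$. Define $f_0$ from $g_0$ in the same way.

**The gap.** Selecting the hidden children gives a feasible set with $g$-value $1-\eta$. Thus $\mathrm{OPT}\ge1-c\eta$.

On any feasible set, $g_0$ is at most the $h$-th iterate of $\psi$ at 1. Write the $j$-th iterate as $\eta+(1-\eta)a_j$. Then $a_0=1$ and

$$a_{j+1}=1-e^{-a_j}\le\frac{2a_j}{2+a_j}.$$

It follows that $1/a_{j+1}\ge1/a_j+1/2$, so $a_h\le2/h$. Therefore $g_0\le3/h$ on all feasible sets.

**Indistinguishability.** Fix $S$ and an internal vertex, and give its children their values from the evaluation of $g_0(S)$. If $x+y>h$, the two evaluation rules agree by (11). Otherwise $x$ is an average of $m$ independent variables in $[0,1]$, with mean at most $h/q=\eta/2$. Hoeffding's inequality gives

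$$\Pr[x>\eta]\le e^{-m\eta^2/2}=e^{-h^3/2}.$$

The rules also agree when $x\le\eta$. A union bound over the tree, followed by induction on the height, shows that

$$\Pr[g(S)\ne g_0(S)]\le|V|e^{-h^3/2}.$$

Fix the random bits of an algorithm and run it on $f_0$. Its queries and its output form a fixed list of $e^{O(h^2\log^2h)}$ sets. For large $h$, the functions $f$ and $f_0$ agree on this list with probability at least $1-1/h$. On that event, the algorithm's ratio on $f$ is at most

$$\frac{1-c+3c/h}{1-c/h}=1-c+O(c/h).$$

Otherwise its ratio is at most $1=(1-c)+c$. The expected ratio is therefore at most $1-c+O(c/h)$. Averaging over the random bits and fixing a worst hidden choice proves the theorem. ∎

## References

Balcan, M.-F., and Harvey, N. J. A. 2011. Learning submodular functions. In *STOC*.

Belgi, A., and Nutov, Z. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.

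Chekuri, C., and Pál, M. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 245–253.

Conforti, M., and Cornuéjols, G. 1984. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado-Edmonds theorem. *Discrete Appl. Math.* 7(3):251–274.

Hajiaghayi, M., and Yun, C. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.

Halperin, E., and Krauthgamer, R. 2003. Polylogarithmic inapproximability. In *STOC*.

Ishihata, M.; Maehara, T.; and Rigaux, T. 2018. Algorithmic meta-theorems for monotone submodular maximization. arXiv:1807.04575.

Linial, N., and Saks, M. 1993. Low diameter graph decompositions. *Combinatorica* 13(4):441–454.

Miller, G. L.; Peng, R.; and Xu, S. C. 2013. Parallel graph decompositions using random shifts. In *SPAA*.

Minato, S. 1993. Zero-suppressed BDDs for set manipulation in combinatorial problems. In *DAC*, 272–277.

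Mirrokni, V.; Schapira, M.; and Vondrák, J. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.

Raghavan, P. 1988. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *J. Comput. Syst. Sci.* 37(2):130–143.

Rohwedder, L. 2026. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212.

Rohwedder, L., and Zenklusen, R. 2026. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

Sakaue, S.; Nishino, M.; and Yasuda, N. 2018. Submodular function maximization over graphs via zero-suppressed binary decision diagrams. In *AAAI*.

Sviridenko, M.; Vondrák, J.; and Ward, J. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Math. Oper. Res.* 42(4):1197–1218.
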